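\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\Int}{int}
\renewcommand{\thealgorithm}{\Alph{algorithm}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Exponentially Many Cuts in Multi-Cut Polyhedral Approximation of Convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Pirani and Ulus solve DC programming problems by replacing one convex component with an $\epsilon$-polyhedral underestimator. One of their algorithms cuts off, in each iteration, every vertex whose error exceeds $\epsilon$. We ask how many cuts it generates. For a strongly convex $C^2$ function of $n$ variables, adding one cut at a time takes $\mathcal{O}(\epsilon^{-n/2})$ cuts. We show that the multi-cut algorithm is also polynomial in $1/\epsilon$ on this class if $n\le2$, and that it is exponential in the worst case for every fixed $n\ge3$. With $\alpha=\log_2\lceil n/2\rceil$, there is a function in the class on which it generates $\exp(\Omega(\epsilon^{-\alpha/3}))$ cuts, none of them redundant, and on every function in the class it generates at most $\exp(\epsilon^{-\alpha-o(1)})$. On the three-dimensional cube, the bad function can be taken arbitrarily $C^2$-close to $\norm{x}^2$. We also give an explicit semialgebraic function of three variables with superpolynomially many cuts, and a modified acceptance test that restores the optimal order $\epsilon^{-n/2}$.

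\medskip\noindent
{\bf Keywords:} DC programming $\cdot$ Polyhedral approximation $\cdot$ Cutting-plane algorithms $\cdot$ Lower bounds

\medskip\noindent
{\bf Mathematics Subject Classification:} 90C26 $\cdot$ 90C60 $\cdot$ 52B55
\end{abstract}

\section{Introduction}\label{sec:intro}

We study the size of the polyhedra that cutting-plane algorithms build when they approximate a convex function. The motivation is the difference of convex (DC) programming problem
\begin{equation}\tag{P}\label{P}
\min_{x\in X}\,(g(x)-h(x)),
\end{equation}
where $X\subseteq\R^n$ is a box and $g,h$ are convex. For polyhedral $g$, L\"ohne and Wagner \cite{LW} solve \eqref{P} by enumerating the vertices of the epigraph of $g$. Pirani and Ulus \cite{PU} apply this method to an \emph{$\epsilon$-polyhedral underestimator} of a general $g$, that is, a polyhedral convex $\bar g$ with $0\le g-\bar g\le\epsilon$ on $X$, and so obtain an $\epsilon$-solution of \eqref{P}.

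They compute $\bar g$ by two cutting-plane algorithms in the tradition of Kelley \cite{Kelley}. Algorithm~1 of \cite{PU} adds one supporting halfspace per iteration, at the vertex with the largest error. Algorithm~2, which we call the \emph{multi-cut algorithm}, adds one at every vertex whose error exceeds $\epsilon$. A similar choice arises in vector optimization \cite{LRU}. The multi-cut algorithm is proved to be finite in \cite{PU}, and it was usually the faster of the two in the experiments there. On one family of instances with three variables, however, the vertex enumeration failed when a single iteration produced more than $40000$ halfspaces.

If each cut is tested against all earlier ones, then the support points are well separated. Pirani \cite[Theorem~7.2]{Pirani} deduces from this that $\mathcal{O}(\epsilon^{-n/2})$ cuts are made when $g$ is $C^2$. The argument does not cover the multi-cut algorithm, because cuts of the same iteration are never compared. In vector optimization, Alshahrani \cite{Als} shows that the single-cut convergence rate persists with a bounded number of cuts per iteration, and observes faster growth of the number of vertices. To our knowledge, the total number of cuts under the unrestricted rule has not been studied. We ask whether it is at least polynomial in $1/\epsilon$ when the dimension is fixed.

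For strongly convex $C^2$ functions, the answer is yes if $n\le2$ and no if $n\ge3$. In three variables, we construct a single function, as close as we wish to $\norm{x}^2$ in the $C^2$ norm, on which the multi-cut algorithm generates $\exp(\Omega(\epsilon^{-1/3}))$ cuts. The single-cut algorithm needs $\mathcal{O}(\epsilon^{-3/2})$ cuts on the same function. All of the cuts define facets, so removing redundant halfspaces does not help. For every $n\ge3$, we determine the worst-case power of $1/\epsilon$ inside the exponential up to a factor of three. These bounds differ in kind from the classical bad example for Kelley's method \cite[Section~3.3.2]{Nesterov}, which is exponential in the dimension.

The ingredient for a single iteration is classical. Cyclic polytopes \cite{Gale} show that $N$ cuts can create about $N^{\lceil n/2\rceil}$ vertices, and Voronoi diagrams can be similarly large \cite{Klee,Erickson}. What is new here is that the vertices created in this way can be placed so that their own cuts do the same again, indefinitely, while their error falls only by a constant factor each time. The closest iterated process that we know of is the planar Voronoi iteration of Frank and Hart \cite{FH}, in which the number of points at most doubles in each step. Our remedy for the blow-up adapts the parallel Delaunay refinement of Spielman, Teng and \"Ung\"or \cite{STU}.

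Section~\ref{sec:prelim} fixes the notation and states the problem. Section~\ref{sec:upper} proves the upper bounds and Section~\ref{sec:lower} the exponential lower bound. Section~\ref{sec:example} treats an explicit example, Section~\ref{sec:fix} gives the modified algorithm, and Section~\ref{sec:conc} lists what remains open.

\section{Preliminaries and problem definition}\label{sec:prelim}

The norm $\norm{\cdot}$ is Euclidean, and $\B[x,r]$ is the closed ball with center $x$ and radius $r$. The set $X\subseteq\R^n$ is a compact box with nonempty interior and center $x^0$. Throughout,
\[
m:=\lceil n/2\rceil,\qquad \alpha:=\log_2 m .
\]

Let $g:\R^n\to\R$ be convex, and fix a subgradient $c(z)\in\partial g(z)$ for each $z$. The \emph{cut} at $z$ and its error at $x$ are
\[
s_z(x):=g(z)+c(z)^\T(x-z),\qquad D(x,z):=g(x)-s_z(x).
\]
We write $\G$ for the class of strongly convex, twice continuously differentiable functions on $\R^n$. If $g\in\G$ and $\phi(t):=g(x+t(z-x))$, then
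\begin{equation}\label{eq:int}
D(x,x+\theta(z-x))=\int_0^\theta t\,\phi''(t)\,dt\qquad(\theta\ge0).
\end{equation}
Hence $D(x,z')\le D(x,z)$ for $z'\in[x,z]$. Moreover, if $\mu I\preceq\nabla^2g\preceq LI$ on $[x,z]$, then
\begin{equation}\label{eq:quad}
\tfrac{\mu}{2}\norm{x-z}^2\le D(x,z)\le\tfrac{L}{2}\norm{x-z}^2 .
\end{equation}

Let $p$ be a maximum of finitely many affine functions. We call $v\in X$ a \emph{vertex of $p$} if $(v,p(v))$ is a vertex of $\epi p\cap(X\times\R)$. Vertices \emph{on $\R^n$} are defined in the same way, using $\epi p$. A point of $\Int X$ is a vertex if and only if the gradients of the pieces active there affinely span $\R^n$.

\begin{lemma}\label{lem:vert}
Let $p$ be a maximum of $N$ affine functions.
\begin{enumerate}[(a)]
\item For every convex $f:\R^n\to\R$, the maximum of $f-p$ over $X$ is attained at a vertex of $p$.
\item The function $p$ has at most $M_nN^m$ vertices, where $M_n$ depends only on $n$. If $n\le2$, it has at most $2N+6$.
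\end{enumerate}
\end{lemma}

Part (a), which is the basis of \cite{LW}, holds because $f(x)-t$ is convex in $(x,t)$ and decreasing in $t$. For (b), truncate the epigraph to a polytope in $\R^{n+1}$ with at most $N+2n+1$ facets. By the upper bound theorem \cite{McM}, a $d$-polytope with $F$ facets has $\mathcal{O}(F^{\lfloor d/2\rfloor})$ vertices, and at most $2F-4$ if $d=3$.

We will alter single cuts as follows. Fix a $C^\infty$ function $\chi$ that is supported in the open unit ball and equals $1$ near the origin. For $a\in\R^n$, $0<d\le1$ and affine $\ell$, put
\[
\Phi[a,d,\ell](x):=\chi\big((x-a)/d\big)\,\ell(x).
\]
Adding this \emph{bump} to a differentiable function adds $\ell$ to its cut at $a$ and changes nothing outside $\B[a,d]$. Let $\norm{\cdot}_{C^2}$ denote the largest of the supremum norms of a function, its gradient and its Hessian (in operator norm). By the product rule, there is a constant $M_\chi$ with
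\begin{equation}\label{eq:bump}
\norm{\Phi[a,d,\ell]}_{C^2}\le M_\chi\big(\abs{\ell(a)}\,d^{-2}+\norm{\nabla\ell}\,d^{-1}\big).
\end{equation}

\subsection{Problem definition}

Algorithm~\ref{algA} is \cite[Algorithm~2]{PU}, written in terms of the support points. We omit its list of previously checked vertices, which saves evaluations and has no effect on the cuts. Arithmetic is exact.

\begin{algorithm}[H]
\caption{The multi-cut algorithm of Pirani and Ulus.}\label{algA}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $g$, $X$, $\epsilon\ge0$. Set $Z^0:=\{x^0\}$.
\FOR{$k=0,1,2,\dots$}
\STATE Let $g^k:=\max_{z\in Z^k}s_z$ and compute the set $V^k$ of its vertices.
\STATE Let $E_k:=\max_{v\in V^k}(g(v)-g^k(v))$. If $E_k\le\epsilon$, stop and return $g^k$.
\STATE $Z^{k+1}:=Z^k\cup\{v\in V^k\mid g(v)-g^k(v)>\epsilon\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

By Lemma~\ref{lem:vert}(a), $E_k=\max_X(g-g^k)$. Our problem is to estimate the following quantity as $\epsilon\to0$, with $g$ and $X$ fixed.

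\begin{definition}
For $\epsilon>0$, let $N(g,\epsilon)$ be the number of distinct cuts generated by Algorithm~\ref{algA}.
\end{definition}

\begin{remark}\label{rem:basic}
For fixed $k$ and all sufficiently small $\epsilon$, the sets $Z^0,\dots,Z^k$ are those of the run with $\epsilon=0$. If $g\in\G$, then $s_z(x)<g(x)$ for $x\ne z$. In that case each point of $Z^k$ gives its own facet of $\epi g^k\cap(X\times\R)$, and the run with $\epsilon=0$ satisfies $Z^{k+1}=Z^k\cup V^k$.
\end{remark}

\section{Upper bounds on the number of cuts}\label{sec:upper}

We first bound the number of iterations and then apply Lemma~\ref{lem:vert}(b) to each of them.

\begin{lemma}\label{lem:near}
For every $x\in X$ there is $v\in V^k$ with
$g(v)-g^k(v)\ge g(x)-g^k(x)+D(v,x)$.
\end{lemma}
\begin{proof}
Let $v$ be a vertex maximizing $s_x-g^k$ over $X$. Then
$g(v)-D(v,x)-g^k(v)=s_x(v)-g^k(v)\ge s_x(x)-g^k(x)=g(x)-g^k(x)$.
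\end{proof}

\begin{theorem}\label{thm:upper}
Let $g\in\G$, with $\mu I\preceq\nabla^2g\preceq LI$ on $X$ and $\mu>0$.
\begin{enumerate}[(a)]
\item We have $E_{k+1}\le\max\{\epsilon,\frac{L}{L+\mu}E_k\}$. As $\epsilon\to0$, Algorithm~\ref{algA} stops within $(1+o(1))\log_2(1/\epsilon)$ iterations.
\item If $n\le2$, then $N(g,\epsilon)\le\epsilon^{-\log_23-o(1)}$.
\item If $n\ge3$, then $N(g,\epsilon)\le\exp(\epsilon^{-\alpha-o(1)})$.
\end{enumerate}
\end{theorem}
\begin{proof}
For $t>0$, let $\kappa(t)$ be the supremum of $D(x,v)/D(v,x)$ over distinct $x,v\in X$ with $D(v,x)\le t$. By \eqref{eq:quad}, $\kappa(t)\le L/\mu$, and such pairs satisfy $\norm{x-v}^2\le2t/\mu$. By \eqref{eq:int} and the uniform continuity of $\nabla^2g$ on $X$, we have $\kappa(t)\to1$ as $t\to0$.

Suppose $E_{k+1}>\epsilon$, let $x$ attain $E_{k+1}$, and take $v$ from Lemma~\ref{lem:near}. Then
\[
E_k\ge g(v)-g^k(v)\ge E_{k+1}+D(v,x)>\epsilon .
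\]
So $v\in Z^{k+1}$, and $E_{k+1}\le D(x,v)\le\kappa(E_k)D(v,x)$. It follows that $E_k\ge(1+1/\kappa(E_k))E_{k+1}$. This gives the inequality in (a). The factor tends to $2$ as $E_k\to0$, uniformly in $\epsilon$, which gives the iteration count.

By Lemma~\ref{lem:vert}(b), $\abs{Z^{k+1}}+3\le3(\abs{Z^k}+3)$ if $n\le2$. If $n\ge3$, then $\abs{Z^{k+1}}\le(M_n+1)\abs{Z^k}^m$ with $m\ge2$, so that $\log\abs{Z^k}=\mathcal{O}(m^k)$. Parts (b) and (c) now follow from (a).
\end{proof}

\section{An exponential lower bound}\label{sec:lower}

The proof of Theorem~\ref{thm:upper}(c) allows the number of cuts to be raised to the power $m$ in every iteration. Our main result shows that growth at this rate does occur.

\begin{theorem}\label{thm:main}
Let $n\ge3$. There are $g\in\G$ and $\gamma>0$ such that
\begin{equation}\label{eq:main}
N(g,\epsilon)\ge\exp\big(\gamma\,\epsilon^{-\alpha/3}\big)\quad\text{for all sufficiently small }\epsilon>0 .
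\end{equation}
Moreover, let $\delta>0$.
\begin{enumerate}[(a)]
\item For any convex $f:\R^n\to\R$, one can choose $g$ with $\abs{g-f}\le\delta$ on $X$.
\item If $X=[-1,1]^3$, one can choose $g$ with $\norm{g-q}_{C^2}\le\delta$, where $q(x):=\frac12\norm{x}^2$.
\end{enumerate}
\end{theorem}

The idea is as follows. The cuts of $q$ at $N$ points of a segment of length $r$ have no vertices among themselves. Changing their gradients by $\mathcal{O}(r^2)$, and hence the Hessian by $\mathcal{O}(r)$, makes them all agree on a flat of codimension two at a prescribed distance. A much smaller change splits this degeneracy into about $N^m$ vertices. Since $n\ge3$, the flat contains a line, and the new vertices can be placed near a short segment of it. The step can then be repeated. We must also keep all other cuts, which we do not control, from interfering, and we must start the process.

\subsection{Vertices near a segment}

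For the rest of the section, $n\ge3$. The count in the next lemma is Gale's evenness condition \cite{Gale}.

\begin{lemma}\label{lem:amp}
For every finite $T\subseteq\R$ with $\abs{T}\ge n+1$ there is a finite set $T^+\subseteq\R$ with
\begin{equation}\label{eq:count}
\abs{T^+}\ge\binom{\abs{T}-n-1+m}{m}
\end{equation}
that has the following property. Let $y_1,y_2$ be affine functions with linearly independent gradients that vanish on a line $b+\R u$, and let $r>0$. For each $\beta>0$ there are affine functions $\ell^\beta_\tau$ $(\tau\in T)$ and distinct points $a^\beta_\sigma$ $(\sigma\in T^+)$ such that the $a^\beta_\sigma$ are exactly the vertices of $\max_\tau\ell_\tau^\beta$ on $\R^n$, and
\[
\ell^\beta_\tau\to\tau y_1+\tau^2y_2,\qquad a^\beta_\sigma\to b+r\sigma u\qquad\text{as }\beta\to0 .
\]
\end{lemma}
\begin{proof}
For $\omega\in\R^T$, let $p_\omega(\zeta):=\max_{\tau\in T}(\sum_{i=1}^n\zeta_i\tau^i-\omega_\tau)$. For $F\subseteq T$ with $\abs{F}=n+1$, let $\pi_F(\tau)=\sum_{i=0}^n\zeta^F_i\tau^i$ be the polynomial interpolating $\omega$ on $F$. Any $n+1$ of the gradients $(\tau,\dots,\tau^n)$ are affinely independent. Hence the vertices of $p_\omega$ on $\R^n$ are the points $(\zeta^F_1,\dots,\zeta^F_n)$ for which $\pi_F\le\omega$ on $T$.

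First take $\omega_\tau=\tau^{n+1}$. Then $\omega_\tau-\pi_F(\tau)=\prod_{\tau'\in F}(\tau-\tau')$. This is positive on $T\setminus F$ if $F$ consists of $m$ disjoint pairs of consecutive elements of $T$, together with $\min T$ when $n$ is even. The number of such $F$ is the right side of \eqref{eq:count}, and the strict inequalities survive a small change of $\omega$. Next,
\[
\zeta^F_n=\sum_{\tau\in F}\omega_\tau\prod_{\tau'\in F\setminus\{\tau\}}(\tau-\tau')^{-1}
\]
is a linear form in $\omega$ with support $F$. So a small generic change of $\omega$ makes the numbers $\zeta_n^F$ pairwise distinct. Fix such an $\omega$, and let $T^+$ be the set of last coordinates of the vertices of $p_\omega$.

Complete $y_1,y_2$ to affine coordinates $y_1,\dots,y_n$ in which $b+tu$ is the point $(0,\dots,0,t)$. Put
\begin{equation}\label{eq:ell}
\ell^\beta_\tau:=\tau y_1+\tau^2y_2+\beta\sum_{i=3}^{n-1}\tau^iy_i+\beta^2\tau^ny_n-r\beta^2\omega_\tau .
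\end{equation}
After a rescaling of the coordinates, $\max_\tau\ell_\tau^\beta$ is $r\beta^2p_\omega$. Its vertices are therefore the points
\[
y=r\,(\beta^2\zeta_1,\ \beta^2\zeta_2,\ \beta\zeta_3,\dots,\beta\zeta_{n-1},\ \zeta_n),
\]
where $\zeta$ is a vertex of $p_\omega$. Both limits follow.
\end{proof}

It will be important that $T^+$ depends only on $T$ and $n$, and not on $r$ or $\beta$.

\begin{lemma}\label{lem:growth}
If $\abs{T_0}\ge n+4$ and $T_{j+1}:=T_j^+$, then there is $\gamma_0>0$ with $\log\abs{T_j}\ge\gamma_0m^j$ for all $j$.
\end{lemma}
\begin{proof}
Suppose that $i:=\abs{T_j}-n-1\ge3$. Since $m\ge2$, Vandermonde's identity gives
\[
\abs{T_{j+1}}\ge\binom{i+m}{m}\ge1+im+\binom i2\binom m2\ge im+4>i+2m+1\ge\abs{T_j}.
\]
So $\abs{T_j}\to\infty$. For large $j$ we then have $\abs{T_{j+1}}\ge i^m/m!\ge(\abs{T_j}/2m)^m$. With $\lambda:=(2m)^{-m/(m-1)}$, this reads $\lambda\abs{T_{j+1}}\ge(\lambda\abs{T_j})^m$. Iterate from an index at which $\lambda\abs{T_j}\ge2$.
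\end{proof}

\subsection{Repeating the step}

The next definition describes the configuration from which the growth starts.

\begin{definition}\label{def:seed}
Let $G\in\G$, with cuts $\bar s_z$, and let $Z^k$ be the sets produced by Algorithm~\ref{algA} on $G$ with $\epsilon=0$. We call $G$ a \emph{seed} if there are $k_0\ge1$, a set $W\subseteq Z^{k_0}$ and a closed ball $U\subseteq\Int X\setminus Z^{k_0}$, with center $b$ and positive radius, such that:
\begin{enumerate}[(i)]
\item $\abs W\ge n+4$, and at most one point of $W$ lies in $Z^{k_0-1}$;
\item $\bar s_w=\ell+\tau_wy_1+\tau_w^2y_2$ for $w\in W$, where the numbers $\tau_w$ are distinct, $\ell,y_1,y_2$ are affine, and $y_1,y_2$ vanish at $b$ and have linearly independent gradients;
\item $\bar s_w>\bar s_z$ on $U$ for all $w\in W$ and $z\in Z^{k_0}\setminus W$;
\item $\nabla^2G$ is a constant multiple of $I$ on $U$.
\end{enumerate}
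\end{definition}

\begin{theorem}\label{thm:grow}
Let $G$ be a seed and $\eta>0$. There is $g\in\G$ with $\norm{g-G}_{C^2}\le\eta$ that has the same cuts as $G$ at the points of $Z^{k_0-1}$ and satisfies \eqref{eq:main} for some $\gamma>0$.
\end{theorem}
\begin{proof}
Multiplying a function by a positive constant only rescales $\epsilon$, so we may assume that $\nabla^2G=I$ on $U$. We may also assume that $\eta\le1/100$ and that $\eta$ is less than the strong convexity modulus of $G$.

Choose orthonormal vectors $u_1,u_2,e$ such that $y_1,y_2$ vanish on $b+\R u_1$, and set $u_{j+2}:=u_j$. Take $\rho_1\in(0,1]$ with $\B[b,5\rho_1]\subseteq\Int U$, and let $o:=b-\rho_1e$. For $j\ge1$, put
\[
\rho_{j+1}:=\rho_j/\sqrt8,\qquad b_j:=o+\rho_je,\qquad B_j:=\B[o,4\rho_j],\qquad Q_j:=\B[b_j,\rho_j/100].
\]
Then $b_1=b$, $Q_j\subseteq B_j\subseteq\Int U$, and the balls $Q_j$ are pairwise disjoint. Let $T_0:=\{\tau_w\mid w\in W\}$ and $T_{j+1}:=T_j^+$. We will make the algorithm place $\abs{T_j}$ points in $Q_j$.

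\smallskip\noindent\emph{Step 1: a limiting configuration.}
Let $j\ge1$. For $r_j>0$ and $\tau\in T_j$, put
\begin{gather*}
y_{j,1}(x):=r_ju_j^\T(x-b_j),\qquad y_{j,2}(x):=-\frac{r_j^2}{2}\cdot\frac{e^\T(x-b_{j+1})}{\rho_j-\rho_{j+1}},\\
\bar a_{j,\tau}:=b_j+r_j\tau u_j,\qquad \bar\ell_{j,\tau}:=\bar s_{b_j}+\tau y_{j,1}+\tau^2y_{j,2}.
\end{gather*}
The functions $y_{j,1},y_{j,2}$ have independent gradients and vanish on $b_{j+1}+\R u_{j+1}$. For small $r_j$, the point $a=\bar a_{j,\tau}$ lies in $U$, so $\bar s_a=\bar s_{b_j}+\tau y_{j,1}-\tau^2r_j^2/2$ and
\[
\bar\ell_{j,\tau}-\bar s_a=\tau^2\big(y_{j,2}+r_j^2/2\big).
\]
This function vanishes at $a$, and its gradient is $\mathcal{O}(r_j^2)$ as $r_j\to0$ with $j$ fixed. Let $d_j$ be $r_j/3$ times the least distance between two elements of $T_j$. The bound \eqref{eq:bump} for $\Phi[a,d_j,\bar\ell_{j,\tau}-\bar s_a]$ is then $\mathcal{O}(r_j)$. Fix $r_j$ so small that this bound is less than $2^{-j}\eta$ for every $\tau$, and that the disjoint balls $\B[\bar a_{j,\tau},d_j]$ lie in $\Int Q_j$.

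For $j=0$, put $a_{0,\tau_w}:=w$ and $\bar\ell_{0,\tau_w}:=\bar s_w$. Fix $d_0\le1$ such that the balls $\B[w,d_0]$, $w\in W$, are disjoint and miss both $U$ and $Z^{k_0}\setminus W$.

\smallskip\noindent\emph{Step 2: the function $g$.}
For each $j\ge0$, apply Lemma~\ref{lem:amp} to $T_j$ and the line $b_{j+1}+\R u_{j+1}$, with $r=r_{j+1}$ and a parameter $\beta_j$. Add the common affine term ($\ell$ or $\bar s_{b_j}$). We obtain affine functions $\ell_{j,\tau}$, $\tau\in T_j$, whose maximum has vertex set $A_{j+1}=\{a_{j+1,\sigma}\mid\sigma\in T_{j+1}\}$ on $\R^n$, where
\[
\ell_{j,\tau}\to\bar\ell_{j,\tau},\qquad a_{j+1,\sigma}\to\bar a_{j+1,\sigma}\qquad\text{as }\beta_j\to0 .
\]
If some $w\in W$ lies in $Z^{k_0-1}$, subtract $\ell_{0,\tau_w}-\bar s_w$ from all the $\ell_{0,\tau}$. This changes neither the vertices nor the limits, and it gives $\ell_{0,\tau_w}=\bar s_w$. Define
\[
\varphi_j:=\sum_{\tau\in T_j}\Phi\big[a_{j,\tau},\,d_j,\,\ell_{j,\tau}-\bar s_{a_{j,\tau}}\big].
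\]
For each $j\ge0$, we require $\norm{\varphi_j}_{C^2}<2^{-j}\eta$. For $j\ge1$, we also require that the balls $\B[a_{j,\tau},d_j]$ be disjoint and lie in $Q_j$. For $j=0$, we also require that (iii) hold with $\ell_{0,\tau_w}$ in place of $\bar s_w$.

The requirements for the index $j$ involve only $\beta_{j-1}$ and $\beta_j$ (only $\beta_0$ if $j=0$). By Step~1 and continuity, they hold whenever these parameters are at most some $\beta_j^*>0$. So all of them hold for $\beta_j:=\min\{\beta^*_j,\beta^*_{j+1}\}$. Set
\[
g:=G+\sum_{j\ge0}\varphi_j .
\]
The series converges in $C^2$, and its terms have disjoint supports. Thus $\norm{g-G}_{C^2}\le\eta$, $g\in\G$, and
\begin{equation}\label{eq:hess}
0.99\,I\preceq\nabla^2g\preceq1.01\,I\quad\text{on }U .
\end{equation}
The cut of $g$ at $a_{j,\tau}$ is $\ell_{j,\tau}$. At the points of $Z^{k_0-1}$ and of $Z^{k_0}\setminus W$, the cuts of $g$ are those of $G$. From now on, $s_z$, $D$, $Z^k$ and $V^k$ refer to $g$.

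\smallskip\noindent\emph{Step 3: the other cuts do not interfere.}
We claim that, for $j\ge1$,
\begin{equation}\label{eq:shield}
s_a(x)>s_z(x)\quad\text{if }x\in B_{j+1},\ a\in Q_j,\ z\in(X\setminus B_j)\cup Q_1\cup\dots\cup Q_{j-1}.
\end{equation}
Take $o$ as the origin and $\rho_j$ as the unit of length. Then $\norm x\le\sqrt2$ and $\norm{x-a}\le\sqrt2+1.01<2.5$. We first find $z'\in[x,z]\cap B_j$ with $\norm{x-z'}>\norm{x-a}+0.15$.

If $z\notin B_j$, take $z'$ on the boundary of $B_j$. Then $\norm{x-z'}\ge4-\sqrt2>\sqrt2+1.16$. If $z\in B_j$, then $z\in Q_{j-1}$, since the earlier $Q_i$ miss $B_j$. In this case
\[
\norm{x-b_{j-1}}^2-\norm{x-b_j}^2=(\sqrt8-1)(\sqrt8+1-2e^\T x)\ge\sqrt8-1 .
\]
The two distances have sum at most $4\sqrt2+1$, so their difference exceeds $0.27$. The radii of $Q_{j-1}$ and $Q_j$ add up to less than $0.04$, so $z'=z$ will do.

In both cases $\norm{x-z'}>1.06\norm{x-a}$. By \eqref{eq:int}, \eqref{eq:quad} and \eqref{eq:hess},
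\[
D(x,z)\ge D(x,z')\ge\tfrac{0.99}{2}\norm{x-z'}^2>\tfrac{1.01}{2}\norm{x-a}^2\ge D(x,a),
\]
which is \eqref{eq:shield}.

\smallskip\noindent\emph{Step 4: the run of the algorithm.}
For sufficiently small $\epsilon$, we show that every $j\ge1$ with $\rho_j^2\ge\epsilon$ satisfies
\begin{equation}\label{eq:ind}
A_j\subseteq Z^{k_0+j}\cap B_j\subseteq A_1\cup\dots\cup A_j .
\end{equation}
By Remark~\ref{rem:basic}, the sets $Z^0,\dots,Z^{k_0}$ are those of the seed, so $Z^{k_0}$ misses $U$. On $U$ we have $g^{k_0}=\max_\tau\ell_{0,\tau}$, and hence $V^{k_0}\cap B_1=A_1$. The errors at these points are positive and do not depend on $\epsilon$. This gives \eqref{eq:ind} for $j=1$.

Assume \eqref{eq:ind} for $j$, and let $\rho_{j+1}^2\ge\epsilon$. By \eqref{eq:shield}, $g^{k_0+j}=\max_{a\in A_j}s_a=\max_\tau\ell_{j,\tau}$ on a neighborhood of $B_{j+1}$. Therefore $V^{k_0+j}\cap B_{j+1}=A_{j+1}$. The error at $v\in A_{j+1}$ is
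\[
\min_{a\in A_j}D(v,a)\ge\tfrac{0.99}{2}\big(1-8^{-1/2}-0.02\big)^2\rho_j^2>\rho_j^2/8=\rho_{j+1}^2\ge\epsilon .
\]
So the points of $B_{j+1}$ added in this iteration are exactly those of $A_{j+1}$, and \eqref{eq:ind} holds for $j+1$.

Finally, let $j$ be the largest index with $\rho_j^2\ge\epsilon$, so that $8^j>\rho_1^2/\epsilon$. By Lemma~\ref{lem:growth},
\[
\log N(g,\epsilon)\ge\log\abs{T_j}\ge\gamma_0m^j=\gamma_0(8^j)^{\alpha/3}\ge\gamma_0(\rho_1^2/\epsilon)^{\alpha/3}.\qedhere
\]
\end{proof}

\subsection{Existence of seeds}

It remains to find seeds. Call a finite family of affine functions $\ell_z$, indexed by the points of a set $Z\subseteq X$, \emph{compatible} if $\ell_z(z)>\ell_{z'}(z)$ whenever $z'\ne z$. The cuts of a function in $\G$ are compatible. The converse is a standard interpolation fact.

\begin{lemma}\label{lem:interp}
For every compatible family there are $\mu>0$ and $G\in\G$ such that $G(x)=\ell_z(x)+\frac\mu2\norm{x-z}^2$ near each $z\in Z$.
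\end{lemma}
\begin{proof}
The function $\max_z(\ell_z+\frac\mu2\norm{\cdot-z}^2)$ is strongly convex. For small $\mu$, it equals its $z$-th term near $z$. Convolve it with a smooth radial probability density of small support. Near each $z$ this adds the same constant, which we subtract.
\end{proof}

Let $p$ be the maximum of a compatible family. For each vertex $v\notin Z$ of $p$, there is an affine $\lambda_v$ with $\lambda_v(v)=p(v)$ and $\lambda_v<p$ on $X\setminus\{v\}$. For small $\sigma>0$, adjoining $\ell_v:=\lambda_v+\sigma$ at any set of such vertices keeps the family compatible. We call these functions \emph{shallow cuts}. If $x^0\in Z$, the \emph{central cell} $\{x\in X\mid p(x)=\ell_{x^0}(x)\}$ is a polytope with $x^0$ in its interior. It contains no other point of $Z$, and its vertices are the vertices of $p$ that lie in it.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
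By mollifying $f$ and adding a small multiple of $q$, we may assume that $f\in\G$. Run Algorithm~\ref{algA} on $f$ with $\epsilon=0$. By Theorem~\ref{thm:upper}(a), there is $K$ with $f-\delta\le f^K\le f$ on $X$. We keep the cuts of $f$ at $Z^K$ and prescribe those of two more iterations.

First adjoin shallow cuts, with $\sigma\le\delta$, at all vertices of $f^K$ outside $Z^K$. Call the enlarged index set $Z$. By Lemma~\ref{lem:vert}(a), every convex $g$ with the prescribed cuts at $Z$ satisfies $f^K\le g\le f^K+\sigma$ on $X$, and hence $\abs{g-f}\le\delta$. For small $\sigma$, the new central cell $P$ is the old one with every vertex truncated. It has two vertices on each old edge, so it has at least $n(n+1)\ge n+5$ vertices. Let $p$ be the maximum of the enlarged family. Subtracting $\ell_{x^0}$ from all functions, we may assume that $p=\ell_{x^0}=0$ on $P$.

Let $W$ consist of all vertices of $P$ but one. Choose an affine $y_2$ that is positive at the omitted vertex and negative on $W\cup\{x^0\}$. Choose $b\in\Int P$ with $y_2(b)=0$ that lies on no line through two points of $W\cup\{x^0\}$. The vectors $(w-b)/y_2(w)$, $w\in W\cup\{x^0\}$, are then distinct. So for a generic affine $y_1$ with $y_1(b)=0$, the numbers $\tau_w:=-y_1(w)/(2y_2(w))$ are distinct. Adding a multiple of $y_2$ to $y_1$, we arrange that $\tau_{x^0}=0$. The gradients of $y_1,y_2$ are independent, and
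\begin{equation}\label{eq:par}
\tau y_1(w)+\tau^2y_2(w)=\abs{y_2(w)}\big(\tau_w^2-(\tau-\tau_w)^2\big)\qquad(w\in W\cup\{x^0\},\ \tau\in\R).
\end{equation}

At the vertices of $p$ outside $Z\cup W$, adjoin shallow cuts that are negative on $W\cup\{b\}$. Take an affine $\psi$ with $\psi(b)=2$ and $\psi(x^0)<0$, and put
\[
\ell_w:=\nu(\tau_wy_1+\tau_w^2y_2)+\nu^2\quad(w\in W),\qquad \ell_b:=\nu^2\psi .
\]
For small $\nu>0$ the whole family is compatible, as we check point by point.
\begin{itemize}
\item At $w\in W$, by \eqref{eq:par}, $\ell_w(w)$ is positive of order $\nu$ and exceeds $\ell_{w'}(w)$ for $w'\in W\setminus\{w\}$. We have $\ell_b(w)=\mathcal{O}(\nu^2)$, and the remaining functions are nonpositive at $w$.
\item At $b$, we have $\ell_b=2\nu^2$ and $\ell_w=\nu^2$, and the remaining functions are nonpositive.
\item At $x^0$, the functions $\ell_w$ and $\ell_b$ are negative.
\item At any other index point $z$, the value $\ell_z(z)$ is positive and independent of $\nu$, while $\ell_w,\ell_b\to0$ as $\nu\to0$.
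\end{itemize}
Let $G$ be given by Lemma~\ref{lem:interp}. By Remark~\ref{rem:basic}, its run with $\epsilon=0$ has $Z^{K+1}=Z$, and $Z^{K+2}$ consists of all index points except $b$. Thus $G$ is a seed, with $k_0=K+2$ and a small ball $U$ about $b$. Theorem~\ref{thm:grow} gives $g$.
\end{proof}

That seed may be badly conditioned. On the cube, the symmetry of $q$ supplies six of the seven cuts that a seed needs, and one more iteration supplies the seventh.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
By Theorem~\ref{thm:grow}, it suffices to find seeds arbitrarily $C^2$-close to $q$. The first iteration on $q$ adds the corners of $X$, so $q^1(x)=\max\{0,\abs{x_1}+\abs{x_2}+\abs{x_3}-\frac32\}$. Hence $Z^2$ consists of the signed permutations of $(0,0,0)$, $(1,1,1)$, $(1,1,0)$ and $(1,\frac12,0)$.

Let $o:=(\frac12,\frac12,\frac12)$ and $u:=(1,1,1)/\sqrt3$. The six permutations of $(1,\frac12,0)$ form a set $H$ on the circle of radius $\sqrt{1/2}$ about $o$ in the plane $o+u^\perp$. All other points of $Z^2$ are at distance at least $\sqrt{3/4}$ from $o$. So there is a ball $\B[o,r_0]$ on which each cut at $H$ exceeds every cut at $Z^2\setminus H$.

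\smallskip\noindent\emph{Six vertices near a segment.}
Parametrize the circle by $(1-\tau^2,2\tau)/(1+\tau^2)$, suitably scaled and rotated. The cuts at $H$ then take the form $\ell+(\tau y_1+\tau^2y_2)/(1+\tau^2)$. Here $\tau$ runs through a six-element set $T$, and $y_1,y_2$ have independent gradients and vanish on $o+\R u$. Replace these cuts by $\ell+\ell^\beta_\tau/(1+\tau^2)$, with $\ell^\beta_\tau$ as in \eqref{eq:ell}, using bumps of radius $0.1$. Call the resulting function $G_1$. It tends to $q$ in $C^2$ as $\beta\to0$, and it has the same set $Z^2$.

The epigraph of $\max_\tau\ell_\tau^\beta/(1+\tau^2)$ is the image of that of $\max_\tau\ell^\beta_\tau$ under the map $(y_1,y_2,y_3,t)\mapsto(y_1,y_2+t,y_3,t)$, and $t=\mathcal{O}(\beta^2)$ at the vertices. So the vertices still tend to $o+r\sigma u$, $\sigma\in T^+$, where $\abs{T^+}\ge\binom42=6$. Take $r$ small and then $\beta$ small, with $\norm{G_1-q}_{C^2}\le r$. In the run on $G_1$, the set $A:=Z^3\cap\B[o,r_0]$ then consists of points $a_\sigma$, $\sigma\in T^+$, with
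\begin{equation}\label{eq:close}
\norm{a_\sigma-(o+r\sigma u)}<r^2 .
\end{equation}

\smallskip\noindent\emph{A seventh cut.}
Write $s_z$ for the cuts of $G_1$. For $z\in Z^3\setminus A$, \eqref{eq:quad} gives $s_o(o)-s_z(o)\ge r_0^2/4$. The planes $\{s_z=s_o\}$ are distinct, since no cut of a strictly convex function is a convex combination of two others. A generic ray from $o$ therefore meets them one at a time.

The ray towards a point of $H$ is orthogonal to $u$, and for small $\beta$ it meets the plane of that point at distance less than $0.4$. Take a generic ray close to this one, and rotate $u$ slightly so that it is orthogonal to the new ray and \eqref{eq:close} still holds. Let $b$ be the first point of the ray on one of the planes, say that of $z$. Then $\norm{b-o}$ is less than $0.4$ and is bounded below independently of $r$. So $b\in\Int X$, and $b$ lies outside the bumps at $H$. At $b$ we have $s_z=s_o$, and all other cuts at $Z^3\setminus A$ are smaller.

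Define $\lambda>0$ by $\lambda^2/2=s_o(o)-s_z(o)$, and put
\[
y_1'(x):=\lambda u^\T(x-o),\qquad y_2':=s_z-s_o-y_1',\qquad \ell'_\theta:=s_o+\theta y_1'+\theta^2y_2' .
\]
Both $y_1'$ and $y_2'$ vanish at $b$. Their gradients are independent because $y_1'(o)=0\ne y_2'(o)$. Note that $\ell'_1=s_z$. For $\theta=r\sigma/\lambda$, the function $\ell'_\theta$ differs from the cut at $o+r\sigma u$ by $\theta^2(y_2'-y_2'(o))$. By \eqref{eq:close}, $\ell'_\theta-s_{a_\sigma}$ thus has value $\mathcal{O}(r^3)$ at $a_\sigma$ and gradient $\mathcal{O}(r^2)$. The constants do not depend on $z$, since $\lambda$ is bounded above and below.

By \eqref{eq:bump}, disjoint bumps of radius proportional to $r$ and of $C^2$ norm $\mathcal{O}(r)$ turn the cuts at the points $a_\sigma$ into $\ell'_{r\sigma/\lambda}$. For small $r$, these bumps miss $b$ and $Z^3\setminus A$. The resulting function $G$ is a seed, with $k_0=3$, $W=A\cup\{z\}$ and a small ball $U$ about $b$. It satisfies $\norm{G-q}_{C^2}=\mathcal{O}(r)$.
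\end{proof}

\begin{remark}
For a given $\epsilon$, the run uses the values and gradients of $g$ at finitely many points. Polynomials are dense in $C^2(X)$, and small errors in these data can be corrected by Hermite interpolation. So for each $\epsilon$, the same run occurs for a polynomial that is arbitrarily $C^2$-close to $g$ on $X$. Its degree depends on $\epsilon$.
\end{remark}

\section{An explicit example}\label{sec:example}

Superpolynomial growth does not require a sequence of tuned parameters. Let
\begin{equation}\label{eq:ex}
g(x):=\max_{t\in[-1,1]}p_x(t),\qquad p_x(t):=x_1t+x_2t^2+x_3t^3-t^4,
\end{equation}
and $X:=[-20,20]\times[-7,7]\times[-20,20]$. We use the subgradient $c(x)=(t,t^2,t^3)$, where $t$ is any fixed maximizer of $p_x$. Each cut has the form $x\mapsto p_x(t)$, and we call $t$ its \emph{parameter}.

An interior maximizer is stationary, so a cut made at a point of error greater than $\epsilon$ has a parameter that is $\pm1$ or lies at distance $\Omega(\sqrt\epsilon)$ from all parameters of the current underestimator. The single-cut algorithm therefore makes $\mathcal{O}(\epsilon^{-1/2})$ cuts.

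\begin{theorem}\label{thm:ex}
For the function \eqref{eq:ex}, $\ \log_2N(g,\epsilon)\ge\big(\frac1{128}-o(1)\big)\big(\log_2(1/\epsilon)\big)^2$.
\end{theorem}
\begin{proof}
Let $S^k$ be the set of parameters of $g^k$. A \emph{gap} is an open interval between consecutive points of $S^k$. Two gaps are \emph{apart} if their closures are disjoint.

\smallskip\noindent\emph{Different pairs of gaps give different cuts.}
Let $I=(a,b)$ and $I'=(a',b')$ be apart. Define $x$ by
\[
p_x(t)=\mathrm{const}-(t-a)(t-b)(t-a')(t-b').
\]
Then $\abs{x_1},\abs{x_3}\le4$ and $\abs{x_2}\le6$, so $x\in\Int X$. The product is nonnegative on $S^k$ and vanishes at four of its points, so $x\in V^k$. Evaluating at the midpoint of $I$ gives $g(x)-g^k(x)\ge\abs I^4/16$. The maximizer $t$ lies in $I\cup I'$ and satisfies
\[
\Big(\frac1{t-a}+\frac1{t-b}\Big)+\Big(\frac1{t-a'}+\frac1{t-b'}\Big)=0 .
\]
For fixed $t$, the expression in parentheses takes different values on different gaps that do not contain $t$. Hence $t$ determines the pair $\{I,I'\}$.

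\smallskip\noindent\emph{A new parameter in a gap $I=(a,b)\subseteq[-\frac14,\frac14]$ lies in the middle half of $I$.}
Let $t_0\in I$ be the parameter of a cut made at $x\in V^k$. Since $p_x'(t_0)=0$,
\[
p_x(t)-p_x(t_0)=(t-t_0)^2\big(x_2+x_3(t+2t_0)-t^2-2tt_0-3t_0^2\big).
\]
This is nonpositive at $t=\pm1$, which gives $\abs{x_3}<18$. Then $p_x'(t_0)=0$ gives $\abs{x_1}<7$. So only a bound on $x_2$ can be active at $x$.

Consider the quartic $p_x-g^k(x)$. If $\abs{x_2}<7$, four cuts are active, and all its roots lie in $S^k$. If $\abs{x_2}=7$, three roots lie in $S^k$. The fourth is real and lies outside $[-1,1]$, since otherwise $\abs{x_2}\le6$. In both cases the roots $t_1,\dots,t_4$ are real and none lies in $I$. The quartic is positive at $t_0$ and nonpositive on $S^k$, so $a$ and $b$ are roots. From $\sum_i1/(t_0-t_i)=0$ we get $1/(t_0-a)\le3/(b-t_0)$. Thus $t_0-a\ge\abs I/4$, and likewise $b-t_0\ge\abs I/4$.

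\smallskip\noindent\emph{Counting.}
In the run with $\epsilon=0$ we have $E_k\to0$. Otherwise, since $g$ and its cuts are uniformly Lipschitz, the worst vertices of different iterations would stay a fixed distance apart in the compact set $X$. The error at $(4t^3,-6t^2,4t)$ is $\operatorname{dist}(t,S^k)^4$, so $S^k$ becomes dense in $[-1,1]$. Fix $k_0$ and $\lambda>0$ such that $S^{k_0}$ has four gaps of length at least $\lambda$ in $[-\frac14,\frac14]$. By Remark~\ref{rem:basic}, the same holds for all small $\epsilon$.

Let $N_j$ be the number of gaps of $S^{k_0+j}$. Call such a gap \emph{long} if it lies in $[-\frac14,\frac14]$ and has length at least $\lambda4^{-j}$, and let $L_j$ be the number of long gaps. Suppose that $(\lambda4^{-j})^4/16>\epsilon$. Each long gap is apart from at least $N_j-3$ gaps, so the first claim gives
\[
N_{j+1}\ge N_j+\tfrac12L_j(N_j-3).
\]
Of any two long gaps that are apart, at least one receives a new parameter. So all but at most two long gaps do, and the second claim gives $L_{j+1}\ge2L_j-2$. Since $N_0\ge L_0\ge4$, we obtain $L_j\ge2^{j+1}+2$ and $N_{j+1}-3\ge2^j(N_j-3)$. Hence $N_j\ge2^{j(j-1)/2}$ for all $j\le\frac18\log_2(1/\epsilon)-\mathcal{O}(1)$.
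\end{proof}

\section{A modified algorithm}\label{sec:fix}

Both lower bounds come from cuts made at nearly the same place in the same iteration. Algorithm~\ref{algB} rejects such cuts and still performs one vertex enumeration per iteration. For quadratic $g$ this is close to inserting an independent set of circumcenters, and the packing argument below follows \cite[Lemma~4]{STU}.

\begin{algorithm}[H]
\caption{Algorithm~\ref{algA} with line 5 replaced by the following, for a fixed $\theta\in(0,1)$.}\label{algB}
\begin{algorithmic}[1]
\STATE Set $\epsilon_k:=\max\{\epsilon,\theta E_k\}$ and $Z^{k+1}:=Z^k$.
\FORALL{$v\in V^k$, in any order}
\STATE If $g(v)-\max_{z\in Z^{k+1}}s_z(v)>\epsilon_k$, add $v$ to $Z^{k+1}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:fix}
Let $g\in\G$. Algorithm~\ref{algB} returns an $\epsilon$-polyhedral underestimator after $\mathcal{O}(\log(1/\epsilon))$ iterations. The number of cuts and the total number $\sum_k\abs{V^k}$ of enumerated vertices are both $\mathcal{O}(\epsilon^{-n/2})$.
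\end{theorem}
\begin{proof}
Let $\mu,L$ be as in Theorem~\ref{thm:upper}. The thresholds $\epsilon_k$ are nonincreasing. So by \eqref{eq:quad}, the points of $Z^{k+1}$ are more than $\sqrt{2\theta E_k/L}$ apart, and $\abs{Z^{k+1}}=\mathcal{O}(E_k^{-n/2})$.

Suppose that $E_{k+J}>\epsilon_k$, and let $x$ attain $E_{k+J}$. For $k\le j<k+J$, Lemma~\ref{lem:near} gives $v_j\in V^j$ with $D(v_j,x)\le E_k$ and $g(v_j)-g^j(v_j)>\epsilon_j$. After iteration $j$, some $z_j\in Z^{j+1}\setminus Z^j$ satisfies $D(v_j,z_j)\le\epsilon_j\le E_k$. These $J$ points lie within $2\sqrt{2E_k/\mu}$ of $x$. They are more than $\theta\sqrt{2E_k/L}$ apart, because $E_{k+J-1}>\theta E_k$. Comparing volumes gives $J\le(1+4\sqrt{L/\mu}/\theta)^n$. Hence, within a bounded number of iterations, the algorithm stops or its error falls by the factor $\theta$. This proves the iteration bound, and it shows that
\[
\sum_{k:\,E_k>\epsilon}E_k^{-n/2}=\mathcal{O}(\epsilon^{-n/2}).
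\]

A vertex $v\in V^{k+1}$ is determined by the cuts and the facets of $X$ that are active at it. The support points of these cuts lie within $\sqrt{2E_k/\mu}$ of $v$. By the separation, each point of $Z^{k+1}$ belongs to a bounded number of such active sets. Thus $\abs{V^{k+1}}=\mathcal{O}(\abs{Z^{k+1}})=\mathcal{O}(E_k^{-n/2})$, and summing over $k$ completes the proof.
\end{proof}

The order $\epsilon^{-n/2}$ is optimal for the number of cuts, since by \eqref{eq:quad} the balls of radius $\sqrt{2\epsilon/\mu}$ about the support points must cover $X$.

\section{Conclusion}\label{sec:conc}

For strongly convex $C^2$ functions, the multi-cut algorithm of \cite{PU} generates polynomially many cuts in dimensions one and two. For every $n\ge3$, Theorems~\ref{thm:upper} and~\ref{thm:main} give
\[
\tfrac13\log_2\lceil n/2\rceil\ \le\ \sup_{g\in\G}\ \limsup_{\epsilon\to0}\frac{\log\log N(g,\epsilon)}{\log(1/\epsilon)}\ \le\ \log_2\lceil n/2\rceil .
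\]
Comparing the cuts of an iteration with one another removes the blow-up and keeps the number of iterations logarithmic.

We have not closed the factor of three between the two bounds. We also do not know whether $N(g,\epsilon)$ is polynomial for $g(x)=\norm x^2$ itself, or for every fixed strongly convex $C^\infty$ function. Finally, the lower bounds concern exact arithmetic. Superpolynomially many cuts must include nearly identical ones, which a floating-point solver would meet as numerical degeneracy. We do not claim that the mechanism of Section~\ref{sec:lower} caused the particular failure reported in \cite{PU}.

\end{document}
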